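# Exact Worst-Case DoS Tolerance of Identical Linear Compensators in Angle-Constrained Formation Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines for what fraction of the time asynchronous denial-of-service (DoS) attacks may break the localizability of an angle-constrained formation before tracking fails, in the worst case over formations. The leaders translate with a polynomial velocity of degree less than $q$. All followers apply the same linear time-invariant compensator of order at most $m$, chosen without knowing the offset in the DoS duration bound. An explicit critical fraction $\theta_{m,q}$ is obtained. Above it, there is one two-leader formation on which every such compensator is destabilized by a periodic attack. Below it, a suitable compensator achieves exponential tracking on any localizable formation. This requires only the duration bound if $m=q$, and also a bound on the frequency of outages if $m>q$. For constant-velocity leaders, the critical fractions for orders one, two, and three are $1/2$, $2\sqrt2-2$, and $8/9$. In particular, the guarantee of Le-Phan, Lyu, and Xie for their PI law can be extended to every fraction below one half, and to none above it.

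**Keywords:** Formation control; angle rigidity; denial-of-service attacks; fundamental limitations; positive realness.

## 1 Introduction

Angle constraints specify a formation up to translation, rotation, and scaling. Triangular angle rigidity [2] turns them into linear equations, so each follower can compute a linear error signal from the relative positions of its neighbors. To follow moving leaders, it can pass this signal through a compensator with integral action. A DoS attack removes some of the equations while the integrators keep running, and it is important to know how much of this a formation can withstand.

DoS attacks are commonly described by their duration and frequency [3]. For a single loop, predictors with state resetting tolerate the largest possible class of such attacks [4]. The limitations of fixed gains have been studied for systems whose input is multiplied by a scalar persistently exciting signal. A double integrator can then be stabilized for each class of signals, but no gain works for all classes [5]. Moreover, the attainable convergence rate is finite when the excitation ratio is small [6]. In these models, all feedback is interrupted or attenuated at once.

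Le-Phan, Lyu, and Xie [1] recently considered angle-constrained formations whose links are attacked independently. Their Theorem 1 shows that a PI law tracks constant-velocity leaders if localizability is broken for a sufficiently small fraction of the time. The gains do not depend on the offset $\epsilon$ in the duration bound. The conditions certify $34.61\%$ in their example and never more than $49.13\%$ (see Section 6). They are only sufficient, and we know of no matching impossibility result for this law or for compensators of higher order.

This paper finds the exact limit for every order, for identical linear time-invariant compensators chosen independently of $\epsilon$. Its contributions are the following.

1. For every fraction above the number $\theta_{m,q}$ in (4), we construct a two-leader formation on which all compensators of order at most $m$ with at least $q$ integrators fail (Theorem 1). The attacker switches among the surviving triangles so that they imitate a complex feedback gain. Between outages, no link is attacked.
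2. For every fraction below $\theta_{m,q}$, we construct a compensator that achieves exponential tracking. At the minimal order $m=q$, the limit is $1/(q+1)$ and only the duration bound of [1] is needed (Theorem 2). For $m>q$, a frequency bound is also assumed (Theorem 3).
3. For the PI law, the limit $1/2$ is caused by asynchrony. Under duration and frequency bounds, synchronous attacks can be tolerated for any fraction below one (Remark 2). Furthermore, on our formation, PI gains tuned to a known $\epsilon$ can exceed $1/2$ under the duration bound alone only if their attack-free decay rate is $O(1/\epsilon)$ (Corollary 1).

Several tools are borrowed. Rotating coefficient matrices are a classical source of instability [8], and time-varying rank-one matrices produce slow decay in gradient flows [7]. Lemma 7 is a trace version of the quasi-multiplicativity of irreducible matrix families [9]. The sufficiency proofs use the positive real lemma [10] and the usual balance between stable and unstable modes [11].

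Section 2 collects the background, and Section 3 states the problem. Section 4 constructs the attacks, and Section 5 constructs the compensators. Section 6 evaluates the limits, and Section 7 concludes.

**Notation:** The plane is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit. The superscript $\mathsf H$ denotes the conjugate transpose, $\otimes$ the Kronecker product, and $\|\cdot\|$ the Euclidean or induced norm. The symbols $\succ$ and $\preceq$ refer to the semidefinite order, and $\mathbf 1$ is the all-ones vector.

## 2 Preliminaries and Background

This section restates the model of [1] in complex notation and recalls two standard tools.

### 2.1 Triangular Constraints and Localizability

A formation has $n$ agents, of which at least two are leaders and $n_f$ are followers. It has a target $p^*\in\mathbb C^n$ with distinct entries and a set of nondegenerate triangles.

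Each triangle $\Delta$ gives a complex-linear form $f_\Delta(p)$ in the positions of its three vertices [1, Eq. (2)]. Up to a factor of modulus one, two properties determine this form. It vanishes at $\mathbf 1$ and at $p^*$, and the coefficient of each vertex has modulus equal to the sine of the target triangle's interior angle there.

The leaders stay on their targets. Hence $f_\Delta(p)=r_\Delta\delta$, where $r_\Delta$ is a row vector and $\delta\in\mathbb C^{n_f}$ stacks the followers' errors $p_i-p_i^*$. The formation is *localizable* if $L=\sum_\Delta r_\Delta^{\mathsf H}r_\Delta\succ0$.

### 2.2 Denial-of-Service Attacks

Under the all-or-nothing triangle integrity protocol (ANTIP) of [1], a triangle is active exactly when none of its three links is attacked. A *mode* $\sigma$ is a set of active triangles that can arise in this way. Put

$$L^\sigma=\sum_{\Delta\in\sigma}r_\Delta^{\mathsf H}r_\Delta .$$

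Follower $i$ can compute $\mathcal F_i^\sigma=(L^\sigma\delta)_i$ from relative positions. The mode is *maintained* if $L^\sigma\succ0$, and *broken* otherwise. Let $\underline\lambda$ be the least eigenvalue of $L^\sigma$ over the maintained modes.

An attack is a signal $\sigma(t)$ with finitely many switches in each bounded interval. An *outage* is a maximal interval of broken modes. Let $|\Theta(\tau,t)|$ be the total outage time in $[\tau,t)$, and let $n_A(\tau,t)$ count the outages that begin there.

**Assumption 1 (Duration).** For some $\epsilon\ge0$ and all $t\ge\tau\ge0$, we have $|\Theta(\tau,t)|\le\epsilon+(t-\tau)/\tau_d$, where $\tau_d>1$.

**Assumption 2 (Frequency).** For some $n_0\ge0$ and all $t\ge\tau\ge0$, we have $n_A(\tau,t)\le n_0+(t-\tau)/\tau_f$, where $\tau_f>0$.

Assumption 1 is the attack model of [1, Theorem 1]. Assumption 2 is the frequency condition of [3], applied to outages. Neither restricts switching within an outage.

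### 2.3 Averaging and Positive Realness

**Lemma 1.** Let $\mathcal A(t)$, $t\in[0,T]$, be piecewise continuous with values in the convex hull of finitely many matrices. Its transition matrix over $[0,T]$ is a limit of transition matrices of finite switching sequences of duration $T$ among these matrices.

*Proof.* Approximate $\mathcal A(t)$ by a piecewise constant function, and apply the Lie product formula on each piece. $\blacksquare$

**Lemma 2** ([10, Definition 6.4 and Lemma 6.2]). Let $Z$ be a strictly proper real rational function with minimal realization $(A,b,c)$. Suppose that $Z$ is *positive real*. That is, it has no poles in $\operatorname{Re}s>0$, its imaginary poles are simple with positive residues, and $\operatorname{Re}Z(\mathrm i\omega)\ge0$ away from the poles. Then some $P\succ0$ satisfies $PA+A^\top P\preceq0$ and $Pb=c^\top$.

## 3 Problem Formulation

The followers obey $\dot p_i=u_i$. The target translates with an unknown velocity $h(t)$, which is a polynomial of degree less than $q$. For $1\le q\le m$, let $\mathcal C_{m,q}$ be the set of proper real rational functions with at most $m$ poles, at least $q$ of which lie at the origin, counting multiplicity. Every follower uses a minimal realization of

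$$u_i=-C(s)\,\mathcal F_i^{\sigma(t)},\qquad C\in\mathcal C_{m,q}.\tag{1}$$

The PI law of [1] is $C(s)=k_P+k_I/s$, with $m=q=1$.

Write $C(s)/s=N(s)/D(s)$ in lowest terms, with $D$ monic of degree $d\le m+1$. Then $s^{q+1}$ divides $D$, $N(0)\ne0$, and $\deg N<d$. The signal $h$ is a free response of the compensator. Subtracting the corresponding state trajectory gives

$$\dot\xi=\mathcal A^{\sigma(t)}\xi,\qquad \mathcal A^\sigma=I\otimes A-L^\sigma\otimes bc,\qquad \delta=(I\otimes c)\xi,\tag{2}$$

where $(A,b,c)$ is any real minimal realization of $N/D$. We write $\mathcal A$ for the attack-free matrix. For every $w\in\mathbb C$,

$$\det(sI-A+wbc)=D(s)+wN(s).\tag{3}$$

**Problem 1.** Find the values of $1/\tau_d$ for which every localizable formation admits a compensator in $\mathcal C_{m,q}$ that gives $\delta(t)\to0$ under all admissible attacks. The compensator may depend on the formation, $\tau_d$, and $\tau_f$, but not on $\epsilon$ or $n_0$.

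The critical value will be shown to be

$$\theta_{m,q}=1-\rho_{m,q},\qquad \rho_{m,q}=\sup_{0<\phi<q\pi/(2m)}\ \tan\phi\,\cot\frac{\pi/2+m\phi}{q+1}.\tag{4}$$

It enters the proofs through the phase function

$$\Psi_\rho(\omega)=m\arctan\omega-(q+1)\arctan(\omega/\rho).$$

**Lemma 3.** We have $0<\rho_{m,q}\le\rho_{q,q}=q/(q+1)$. If $0<\rho<\rho_{m,q}$, then $\Psi_\rho(\omega)<-\pi/2$ for some $\omega>0$. If $\rho>\rho_{m,q}$, then $\Psi_\rho(\omega)>-\pi/2$ for all $\omega\ge0$.

*Proof.* The expression in (4) is positive. As $m$ grows, it decreases and its domain shrinks. For $m=q$ and $\phi=\pi/2-y$, it equals $\tan(qy/(q+1))/\tan y$. This is at most $q/(q+1)$ by convexity of the tangent, and it tends to that value as $y\to0$.

Next, put $\omega=\tan\phi$. The inequality $\Psi_\rho(\omega)<-\pi/2$ reads $\arctan(\omega/\rho)>(\pi/2+m\phi)/(q+1)$. It holds exactly when $\phi<q\pi/(2m)$ and $\rho$ is less than the expression in (4). Likewise, $\Psi_\rho(\omega)=-\pi/2$ requires $\rho$ to equal that expression. $\blacksquare$

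## 4 Destabilizing Asynchronous Attacks

This section proves the impossibility result. We first construct the formation, then compare the growth during outages with the attack-free decay, and finally join the two into a periodic attack.

### 4.1 The Ring Formation

Let $M\ge16$ be a multiple of four. The formation $\mathbb F_M$ has $M$ ring agents with targets

$$z_j=e^{2\mathrm i\vartheta_j},\qquad \vartheta_j=\frac{(2j-1)\pi}{2M},\qquad j=0,\dots,M-1,$$

and four hub agents with targets $\pm1$ and $\pm\mathrm i$. These $M+4$ points are distinct. Ring agents $0$ and $1$ are the leaders. The triangles are

$$\Delta_j=\{1,-1,z_j\},\qquad \Delta_j'=\{\mathrm i,-\mathrm i,z_j\}.$$

Each has a right angle at $z_j$, since the opposite side is a diameter.

Let $\alpha_0+\alpha_1z$ be the affine function whose values at $z=\pm1$ are the errors of those two hubs. Set $x=(\alpha_0+\alpha_1,\ \mathrm i(\alpha_1-\alpha_0))^\top$, and define $x'$ in the same way from the hubs at $\pm\mathrm i$. For the ring agents set $y_j=e^{-\mathrm i\vartheta_j}\delta_j$, with $y_0=y_1=0$.

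Both $\|x\|^2$ and the sum of the two squared hub errors equal $2(|\alpha_0|^2+|\alpha_1|^2)$, and similarly for $x'$. Thus $\delta\mapsto(x,x',y)$ is unitary, and we use these coordinates from now on.

By Section 2.1, the form of $\Delta_j$ is $\delta_j-\alpha_0-\alpha_1z_j$, up to a factor of modulus one. With $e_j=(\cos\vartheta_j,\sin\vartheta_j)^\top$, we have $\alpha_0+\alpha_1z_j=e^{\mathrm i\vartheta_j}e_j^\top x$. The rows of $\Delta_j$ and $\Delta_j'$ may therefore be taken as

$$r_j\delta=y_j-e_j^\top x,\qquad r_j'\delta=y_j-e_j^\top x'.\tag{5}$$

**Lemma 4.** The formation $\mathbb F_M$ has the following properties.

1. It is localizable. Every set of triangles is a mode, and every mode with at most two triangles is broken.
2. For $\sigma_j=\{\Delta_j,\Delta_j'\}$, the real plane $U=\{x'=-x\in\mathbb R^2,\ y=0\}$ is invariant under $L^{\sigma_j}$. In the auxiliary coordinate $v=x_1+\mathrm ix_2$ on $U$, this matrix acts as $v\mapsto\frac12(v+z_j\bar v)$.
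3. The matrix $L$ has two eigenvalues with $0<\lambda_2<\lambda_1<1/2$ and $\lambda_1/\lambda_2\ge\cot^2(\pi/(2M))$.

*Proof.* (1) Suppose that all rows in (5) vanish. Those with $j=0,1$ give $x=x'=0$, and the others then give $y=0$. The link between the agents at $1$ and $z_j$ belongs only to $\Delta_j$, and the link between those at $\mathrm i$ and $z_j$ belongs only to $\Delta_j'$. Hence triangles can be deactivated individually. Two triangles give rank at most $2<n_f$.

(2) On $U$, we have $r_j\delta=-r_j'\delta=-e_j^\top x$. The two contributions to $y_j$ cancel, and $(x,-x)$ is mapped to $(e_je_j^\top x,-e_je_j^\top x)$. The projection $e_je_j^\top$ is the average of the identity and the reflection $v\mapsto z_j\bar v$.

(3) Put $\chi_1=\cos^2(\pi/(2M))$ and $\chi_2=\sin^2(\pi/(2M))$. Then

$$\sum_je_je_j^\top=\frac M2I,\qquad e_0e_0^\top+e_1e_1^\top=2\operatorname{diag}(\chi_1,\chi_2).$$

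Let $u$ be the $k$th coordinate vector of $\mathbb R^2$. Take $x=x'=(1-\lambda/2)u$ and $y_j=e_j^\top u$ for $j\ge2$. By (5), the $y_j$-component of $L\delta$ is $\lambda y_j$, and its $x$- and $x'$-components are $(2\chi_k-M\lambda/4)u$. Thus $L\delta=\lambda\delta$ whenever

$$\lambda\,(2+M/2-\lambda)=4\chi_k.\tag{6}$$

Let $\lambda_k$ be the smaller root. The left side of (6) increases on $[0,1/2]$ from $0$ to $(M+3)/4>4$, so $0<\lambda_2<\lambda_1<1/2$. Dividing the two instances of (6) gives $\lambda_1/\lambda_2\ge\chi_1/\chi_2$. $\blacksquare$

### 4.2 Growth During Outages

Every $L^\sigma$ has real eigenvalues. Nevertheless, switching can imitate any complex gain in the compact set

$$W=\{0\}\cup\Big\{w\ne0:\ \operatorname{Re}\frac1w\ge2,\ \ |\arg w|\le\frac\pi2-\frac\pi M\Big\}.$$

Define a growth rate $\kappa$ and the attack-free decay rate $a$ by

$$\kappa=\max\{\operatorname{Re}s:\ D(s)+wN(s)=0,\ w\in W\},\qquad a=-\max\{\operatorname{Re}s:\ s\in\operatorname{spec}\mathcal A\}.$$

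An *outage pattern* is a finite sequence of broken modes with positive durations.

**Lemma 5.** For every $T>0$, some outage pattern of duration $T$ on $\mathbb F_M$ has a transition matrix $X$ with $\|X\|\ge\frac12e^{\kappa T}$.

*Proof.* The polygon with vertices $z_j$ contains the disc of radius $\cos(\pi/M)$ about the origin. By Lemma 4, each map

$$v\mapsto\tfrac g2(v+\zeta\bar v),\qquad 0\le g\le1,\quad|\zeta|\le\cos(\pi/M),\tag{7}$$

is a convex combination of the actions on $U$ of the broken modes $\emptyset,\sigma_0,\dots,\sigma_{M-1}$.

Let $(s,w)$ attain $\kappa$. If $w=0$, take $g=\zeta=0$. Otherwise take

$$g=\frac{2}{\operatorname{Re}(1/w)},\qquad \zeta=-\mathrm i\,w\operatorname{Im}(1/w).$$

Then $0<g\le1$ and $|\zeta|=|\sin\arg w|\le\cos(\pi/M)$. In both cases, $\frac g2(1+\zeta)=w$. Let $\Lambda(t)$ be the map (7) with $\zeta$ replaced by $\zeta e^{2\mathrm it\operatorname{Im}s}$. It sends $e^{st}$ to $we^{st}$.

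The coordinate $v$ identifies $U\otimes\mathbb R^d$ with $\mathbb C^d$, preserving norms up to a constant factor. On this space, the averaged system is $\dot{\hat\xi}=A\hat\xi-b\,\Lambda(t)(c\hat\xi)$. By (3) and observability, $A-wbc$ has an eigenvector $\xi_0$ for $s$ with $c\xi_0=1$. Then $e^{st}\xi_0$ solves the averaged system and grows by the factor $e^{\kappa T}$. Lemma 1 completes the proof. $\blacksquare$

The next lemma is the main estimate. Its choice of $M$ does not depend on the compensator.

**Lemma 6.** Let $\theta_{m,q}<\theta<1$. There is an $M$, depending only on $m$, $q$, and $\theta$, such that every $C\in\mathcal C_{m,q}$ satisfies $\theta\kappa>(1-\theta)a$ on $\mathbb F_M$.

*Proof.* Fix $\rho\in(1-\theta,\rho_{m,q})$. By Lemma 3, there are $\omega,\eta>0$ with $\Psi_\rho(\omega)=-\pi/2-\eta$. Put $R=\cot^{2/(m+1)}(\pi/(2M))$, and choose $M$ so large that

$$\theta R>\omega,\qquad \frac\pi M+2\arcsin\frac{\omega}{\theta R}<\eta.\tag{8}$$

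Suppose that some compensator has $\theta\kappa\le(1-\theta)a$. We derive a contradiction in three parts.

**Part 1: Location of the roots.** Near the origin, $-D(s)/N(s)=Ks^k(1+O(s))$ with real $K\ne0$ and $k\ge2$. Let $s\to0$ along the ray $\arg s=0$ if $K>0$, and along $\arg s=3\pi/(4k)$ if $K<0$. Then $w=-D(s)/N(s)$ tends to zero with limiting argument $0$ or $-\pi/4$, so it eventually lies in $W$. Hence $\kappa>0$, and therefore $a>0$.

Set $\mu=a/\theta$. Then

$$\kappa<\rho\mu,\qquad \rho\mu+a>\mu.\tag{9}$$

Since $0\in W$, the roots of $D$ have real part at most $\kappa$. By (3), the roots of $D_k=D+\lambda_kN$, $k=1,2$, are eigenvalues of $\mathcal A$, so their real parts are at most $-a$. Because $D(0)=0$,

$$|D_1(0)|=\frac{\lambda_1}{\lambda_2}|D_2(0)|\ge R^{m+1}a^d\ge(Ra)^d.$$

Thus $D_1$ has a root $s_0$ with $|s_0|\ge Ra=\theta R\mu$.

**Part 2: An upper bound on the phase.** Follow $S=D/D_1$ along the segment $s=\mu(\rho+\mathrm it)$, $0\le t\le\omega$. Both polynomials are real and monic, and all their roots lie to the left of the segment. Hence $S$ has a continuous argument that starts at zero.

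Suppose that this argument reaches $\pi/2+\pi/M$ at a point $s$. Then $u=-S(s)$ has $|\arg u|=\pi/2-\pi/M$, and

$$D(s)+wN(s)=0,\qquad \frac1w=\frac1{\lambda_1}\Big(1+\frac1u\Big).$$

Here $\operatorname{Re}(1/w)\ge1/\lambda_1>2$ and $|\arg w|\le|\arg u|$. So $w\in W$, which contradicts $\operatorname{Re}s>\kappa$. The argument of $S$ therefore increases by less than $\pi/2+\pi/M$.

**Part 3: A lower bound on the phase.** Every root of $D$ contributes positively to the increase of $\arg D$. The roots at the origin contribute at least $(q+1)\arctan(\omega/\rho)$.

For $D_1$, we have $|\rho\mu-s_0|\ge|s_0|\ge\theta R\mu$. Thus $s_0$ contributes at most $\arcsin(\omega/(\theta R))$, and so does its conjugate if $s_0$ is not real.

At most $m$ roots remain. For such a root $s_1$, write $\rho\mu-s_1=\mu(x+\mathrm iy)$ with $x,y$ real. By (9), $x\ge1$. A real root contributes $\arctan(\omega/x)\le\arctan\omega$. A conjugate pair contributes

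$$\arg\big((x+\mathrm i\omega)^2+y^2\big)\le\arg\,(x+\mathrm i\omega)^2\le2\arctan\omega .$$

Consequently, $\arg S$ increases by at least $-\Psi_\rho(\omega)-2\arcsin(\omega/(\theta R))$. By (8), this exceeds $\pi/2+\pi/M$, contradicting Part 2. $\blacksquare$

### 4.3 Periodic Attacks

The state that grows during an outage need not be one that decays slowly afterwards. The following lemma connects the two at bounded cost.

**Lemma 7.** For each $C\in\mathcal C_{m,q}$, there are $\gamma>0$ and finitely many outage patterns on $\mathbb F_M$, with transition matrices $\Phi_k$, such that all complex square matrices $X,Y$ of size $n_fd$ satisfy

$$\max_{k,l}|\operatorname{tr}(Y\Phi_kX\Phi_l)|\ge\gamma\|X\|\|Y\|.$$

*Proof.* See Appendix A. $\blacksquare$

**Theorem 1.** Let $1\le q\le m$ and $\theta_{m,q}<1/\tau_d<1$. There is an $M$, depending only on $m$, $q$, and $\tau_d$, with the following property. For every $C\in\mathcal C_{m,q}$ and every $\tau_f>0$, there is a periodic attack on $\mathbb F_M$ such that:

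- each period consists of one outage and one attack-free interval;
- Assumptions 1 and 2 hold with some $\epsilon$ and with $n_0=1$;
- for almost every initial state, no agents collide and $\delta(t)$ is unbounded.

*Proof.* Choose $\theta\in(\theta_{m,q},1/\tau_d)$, and take $M$ from Lemma 6. For $T>0$, let $X$ be given by Lemma 5 for the duration $\theta T$. Let $Y=e^{(1-\theta)T\mathcal A}$, so that $\|Y\|\ge e^{-a(1-\theta)T}$. By Lemmas 6 and 7, for each large $T$ there are $k,l$ with

$$|\operatorname{tr}(Y\Phi_kX\Phi_l)|\ge\frac\gamma2\,e^{(\theta\kappa-(1-\theta)a)T}>n_fd.\tag{10}$$

Hence $Y\Phi_kX\Phi_l$ has spectral radius greater than one.

Repeat the corresponding switching sequence periodically. Each outage lasts $\ell=\theta T+O(1)$, and each attack-free interval lasts $(1-\theta)T$. For large $T$, the outage fraction is below $1/\tau_d$ and the period exceeds $\tau_f$. Both assumptions then hold, with $\epsilon=\ell$ and $n_0=1$.

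For initial states outside a hyperplane, $\|\xi\|$ grows exponentially along the ends of the periods. The pair $(\mathcal A,I\otimes c)$ is observable, since output injection preserves observability. The norm of the state at the end of an attack-free interval is therefore at most a constant times the maximum of $\|\delta\|$ on that interval. Thus $\delta$ is unbounded.

Finally, fix a nonzero initial state with error trajectory $\delta(t)$, and multiply it by $z\in\mathbb C$. Agents $i$ and $j$ then collide only if

$$z=\frac{p_j^*-p_i^*}{\delta_i(t)-\delta_j(t)}$$

for some $t$, where the leaders' errors are zero. These values lie on countably many Lipschitz curves. The set of colliding initial states is a countable union of closed sets, and it meets each complex line through the origin in a null set. It is therefore null by Fubini's theorem. $\blacksquare$

**Remark 1.** The target of $\mathbb F_M$ satisfies the rank condition for triangular angle rigidity, since $L\succ0$ and $2n_f=2n-4$. Like the example in [1], it is not generic. However, the strict trace bound in (10) survives small changes of $p^*$, and the broken modes used contain at most two triangles. For each compensator, the same attack therefore destabilizes all sufficiently close targets, including generic ones. The attack also has a positive minimum dwell time, which depends on the compensator.

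The offset $\epsilon$ in Theorem 1 depends on the compensator. For the PI law, knowing $\epsilon$ can help only at the price of a slow response.

**Corollary 1.** Let $1<\tau_d<2$, and take $M$ from Theorem 1 with $m=q=1$. There is a constant $K$, depending only on $\tau_d$, with the following property. Suppose that gains $k_P,k_I>0$ achieve tracking on $\mathbb F_M$ under all attacks satisfying Assumption 1 with a given $\epsilon>0$. Then their attack-free decay rate satisfies $a\le K/\epsilon$.

*Proof.* It suffices to find, for all gains, a destabilizing periodic attack as above with $a\ell\le K$. Indeed, this attack is admissible whenever $\ell\le\epsilon$. The product $a\ell$ is invariant under rescaling time. Put $g=k_P^2/k_I$ and $g_1=4/\lambda_{\min}(L)$.

If $g\le g_1$, rescale so that $k_I=1$ and $k_P\in[0,\sqrt{g_1}]$. Theorem 1 applies at every point of this compact interval, and a spectral radius above one persists for nearby gains. Finitely many attacks therefore suffice, and $a$ is bounded on the interval.

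If $g>g_1$, rescale so that $k_P=k_I=g$. The closed-loop matrices are $\mathcal A_g^\sigma=I\otimes A-gL^\sigma\otimes bc$, where $(A,b,c)$ realizes $(s+1)/s^2$. Solving $s^2+g\lambda(s+1)=0$ gives

$$a(g)=\min_{\lambda\in\operatorname{spec}L}\frac{2}{1+\sqrt{1-4/(g\lambda)}}\le a(g_1).$$

Take $T$, $X$, and the $\Phi_k$ constructed for $g_1$, but use $Y=e^{(1-\theta)T\mathcal A_g}$. The lower bound on $\|Y\|$ still holds, so some trace in (10) exceeds $n_fd$ in modulus. Each $\mathcal A_{g_1}^\sigma$ is a convex combination of $\mathcal A_g^\sigma$ and $\mathcal A_g^\emptyset$. By Lemma 1, outage patterns for the gain $g$ approximate $\Phi_kX\Phi_l$ arbitrarily well without changing its duration. Thus $\ell$ and $a$ are bounded independently of $g$. $\blacksquare$

## 5 Resilient Compensators Attaining the Limit

This section shows that the constant in Theorem 1 is best possible. The results hold on any localizable formation. They concern the errors in (2) and make no claim about collision avoidance.

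### 5.1 Compensators of Minimal Order

For $\mu,k>0$, consider

$$C(s)=ks\big[(1+\mu/s)^{q+1}-1\big]\in\mathcal C_{q,q}.\tag{11}$$

**Theorem 2.** Suppose that Assumption 1 holds with $1/\tau_d<\theta_{q,q}=1/(q+1)$ and any $\epsilon$. If $2k\underline\lambda\ge1$, then (11) gives $\|\xi(t)\|=O(e^{-\beta t})$, where $\beta=\frac\mu2\big(1-\frac{q+1}{\tau_d}\big)$. In particular, the PI law achieves exponential tracking for every $\tau_d>2$ whenever

$$k_P>0,\qquad 0<k_I\le\tfrac12k_P^2\,\underline\lambda.\tag{12}$$

*Proof.* Let $E$ be the matrix of size $q+1$ with ones strictly below the diagonal and zeros elsewhere. Take $A=\mu E$, $b=k\mu\mathbf 1$, and $c=\mathbf 1^\top$. For this system with input $v$ and state $x$, the sums $S_j=kv+x_1+\dots+x_j$ satisfy $S_j=(1+\mu/s)S_{j-1}$. Hence it realizes $C(s)/s$, and it is minimal by its dimension.

Let $V=\|\xi\|^2$. Since $E+E^\top=\mathbf 1\mathbf 1^\top-I$,

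$$\dot V=\mu\big(\|\delta\|^2-V-2k\,\delta^{\mathsf H}L^\sigma\delta\big).$$

In maintained modes, this gives $\dot V\le-\mu V$. In broken modes, the bound $\|\delta\|^2\le(q+1)V$ gives $\dot V\le q\mu V$. Therefore

$$V(t)\le V(0)\,e^{\mu((q+1)|\Theta(0,t)|-t)}\le V(0)\,e^{\mu(q+1)\epsilon-2\beta t}.$$

For $q=1$, we have $k_P=2k\mu$ and $k_I=k\mu^2$, so $2k\underline\lambda\ge1$ is equivalent to (12). $\blacksquare$

**Remark 2 (Synchronous attacks).** Suppose that every outage removes all triangles, and let $q=1$. During an outage of length $\ell$, the norm $\|\xi\|$ grows by at most

$$\|I+\mu\ell E\|\le1+\mu\ell\le\eta^{-1}e^{\eta\mu\ell},\qquad 0<\eta\le1.$$

Under Assumptions 1 and 2, it therefore decays at rate at least

$$\frac{\mu}{\tau_d}\Big(\frac{\tau_d-1}{2}-\eta\Big)-\frac{\ln(1/\eta)}{\tau_f}.$$

For any $\tau_d>1$, this is positive if $\eta$ is small and $\mu$ is large. Under the same two assumptions, Theorem 1 rules out all PI gains when $\tau_d<2$. Asynchrony thus lowers the limit from $100\%$ to $50\%$.

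### 5.2 Compensators of Higher Order

The phase condition behind Lemma 6 is also sufficient for a positive real design.

**Lemma 8.** Let $m>q$ and $\rho_{m,q}<\rho<1$. There is a real monic polynomial $Q$ of degree $m-q$, with $Q(-1)\ne0$, such that

$$Z(s)=\frac{(s+1)^m}{(s+\rho)^{q+1}Q(s)}$$

is positive real.

*Proof.* See Appendix B. $\blacksquare$

**Theorem 3.** Let $m>q$, $0<1/\tau_d<\theta_{m,q}$, and $\lambda_0,\tau_f,\beta>0$. There is a compensator $C\in\mathcal C_{m,q}$, depending only on these numbers, with the following property. On every formation with $\underline\lambda\ge\lambda_0$, and under every attack satisfying Assumptions 1 and 2 with any $\epsilon$ and $n_0$, we have $\|\xi(t)\|=O(e^{-\beta t})$.

*Proof.* Put $\theta=1/\tau_d$ and choose $\rho\in(\rho_{m,q},1-\theta)$. Since $(1-\theta)(1-\rho)>\theta\rho$, some $a_0\in(0,1-\rho)$ satisfies

$$\chi:=(1-\theta)a_0-\theta\rho>0.$$

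Let $G(s)=Z(s-\rho)$, with $Z$ from Lemma 8. It has degree $m+1$, at least $q+1$ poles at the origin, and $m$ zeros at $\rho-1$. For $k,\mu>0$, define

$$C(s)=ks\,G(s/\mu)\in\mathcal C_{m,q}.\tag{13}$$

Since $G(s)\sim1/s$ at infinity, $G$ has a minimal realization $(A,b,c)$ in which $b=c^\top$ is the first coordinate vector. The closed loop is

$$\dot\xi=\mu\,(I\otimes A-kL^\sigma\otimes bc)\,\xi .$$

Apply Lemma 2 to the realization $(A-\rho I,b,c)$ of $Z$, and call the resulting matrix $P_1$. In every mode, $V_1=\xi^{\mathsf H}(I\otimes P_1)\xi$ satisfies

$$\dot V_1\le2\mu\rho V_1-2\mu k\,\delta^{\mathsf H}L^\sigma\delta\le2\mu\rho V_1.$$

Let $A_{22}$ be $A$ without its first row and column. By Cramer's rule, its characteristic polynomial is the numerator of $G$. Hence $A_{22}+a_0I$ is Hurwitz, and some $H\succ0$ solves

$$H(A_{22}+a_0I)+(A_{22}+a_0I)^\top H=-I.$$

Set $P_2=\operatorname{diag}(1,H)$, so that $P_2b=c^\top$. By a Schur complement, some $k_0>0$ satisfies

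$$P_2(A+a_0I)+(A+a_0I)^\top P_2\preceq k_0\,c^\top c.$$

Take $k=k_0/(2\lambda_0)$. In maintained modes, $V_2=\xi^{\mathsf H}(I\otimes P_2)\xi$ then satisfies $\dot V_2\le-2\mu a_0V_2$.

Choose $K\ge1$ with $K^{-1}P_1\preceq P_2\preceq KP_1$. Use $V_1$ during outages and $V_2$ otherwise. Each outage causes at most two changes of function, so

$$\|\xi(t)\|\le\mathrm{const}\cdot K^{n_A(0,t)}\,e^{\mu((\rho+a_0)|\Theta(0,t)|-a_0t)}\|\xi(0)\|.$$

By Assumptions 1 and 2, the right side decays at rate at least $\mu\chi-(\ln K)/\tau_f$. Neither $K$ nor $\chi$ depends on $\mu$ or on the formation. Taking $\mu$ large completes the proof. $\blacksquare$

## 6 Numerical Examples

This section evaluates the limits for constant-velocity leaders. For $q=1$, the expression in (4) is $\tan\phi\cos(m\phi)/(1+\sin(m\phi))$.

- For $m=2$, it equals $t(1-t)/(1+t)$ with $t=\tan\phi$. Its maximum is $3-2\sqrt2$.
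- For $m=3$, it equals $z/(1+z)$ with $z=\sin\phi-2\sin^2\phi\le1/8$. Its maximum is $1/9$.
- As $m\to\infty$, the product $m\rho_{m,1}$ tends to the maximum of $y\cos y/(1+\sin y)$ on $[0,\pi/2]$. This maximum is $c_*=1-\sin y_0\approx0.3264$, where $y_0=\cos y_0$.

| Order $m$ | Critical fraction $\theta_{m,1}$ | Design below the limit | Assumptions used |
|---|---|---|---|
| $1$ | $1/2$ | PI law with (12) | 1 |
| $2$ | $2\sqrt2-2\approx82.84\%$ | (13), a filtered PID law | 1 and 2 |
| $3$ | $8/9\approx88.89\%$ | (13) | 1 and 2 |
| $m\to\infty$ | $1-(c_*+o(1))/m$ | (13) | 1 and 2 |

For comparison, [1, Theorem 1] requires $k_P>1$ and, for some $\omega>0$,

$$k_I>\frac{\omega k_P}{2},\qquad(\tau_d-1)\,\omega>\frac{(\sqrt2-1)k_I}{\lambda},$$

where $\lambda\in(0,1)$ solves $(1-\lambda)(k_P-\lambda)=1$. Since $k_P/\lambda=1+1/(\lambda(1-\lambda))\ge5$, these conditions force $\tau_d>1+\frac52(\sqrt2-1)$. This corresponds to a fraction below $49.13\%$. By Theorem 1, no analysis of the PI law that covers all formations and all $\epsilon$ can raise this ceiling by a full percentage point.

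The example in [1] has $k_P=1.5$, $k_I=0.08$, and $\underline\lambda=0.0819$. These values satisfy (12). The same gains therefore tolerate every fraction below $50\%$, whereas $34.61\%$ is certified there.

## 7 Conclusion

This paper found the critical outage fraction for angle-constrained formation tracking with identical linear time-invariant compensators, in the worst case over formations and duration offsets. Above $\theta_{m,q}$, one ring formation defeats all compensators of order at most $m$. Below it, exponential tracking is possible, under the duration bound alone for $m=q$ and with an additional frequency bound for $m>q$.

The results do not restrict nonlinear, resetting, or heterogeneous controllers. They leave open the boundary case $1/\tau_d=\theta_{m,q}$, the exact limit for $m>q$ without a frequency bound, and the least number of agents needed in Theorem 1.

## Appendix A: Proof of Lemma 7

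Let $\mathcal M$ be the complex span of the transition matrices of outage patterns that use modes with at most one triangle. It is a finite-dimensional space, closed under multiplication. Letting $t\to0$ in $e^{t\mathcal A^\sigma}$, and then in $(e^{t\mathcal A^\sigma}-I)/t$, shows that it contains $I$ and these matrices $\mathcal A^\sigma$.

Thus $\mathcal M$ contains $I\otimes A$ and every $r_\Delta^{\mathsf H}r_\Delta\otimes bc$. It therefore contains all matrices $r_\Delta^{\mathsf H}r_\Delta\otimes A^kbcA^l$. By controllability and observability, it contains $r_\Delta^{\mathsf H}r_\Delta\otimes B$ for every $d\times d$ matrix $B$.

By (5),

$$r_jr_{j+1}^{\mathsf H}=r_j'(r_{j+1}')^{\mathsf H}=\cos(\pi/M),\qquad r_2(r_2')^{\mathsf H}=1,$$

for $0\le j\le M-2$. Any two triangles $\Delta,\Delta'$ are therefore joined by a chain in which consecutive rows are not orthogonal. Multiplying along the chain gives $r_\Delta^{\mathsf H}r_{\Delta'}\otimes B\in\mathcal M$. The rows span the whole space because $L\succ0$. Hence $\mathcal M$ is the full matrix algebra.

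Choose transition matrices $\Phi_k$ that form a basis of $\mathcal M$. If all traces $\operatorname{tr}(Y\Phi_kX\Phi_l)$ vanish, then $YBX=0$ for every matrix $B$ of size $n_fd$, so $X=0$ or $Y=0$. The maximum in the lemma is thus positive on the compact set $\|X\|=\|Y\|=1$. Its minimum there is the required $\gamma$. $\blacksquare$

## Appendix B: Proof of Lemma 8

Write $m-q=2J+\nu$ with $J\ge0$ and $\nu\in\{1,2\}$, and let $\Psi=\Psi_\rho$. The derivative $\Psi'(\omega)$ has the sign of

$$\big(m-(q+1)\rho\big)\omega^2+m\rho^2-(q+1)\rho,$$

which increases with $\omega$. Since $\Psi(0)=0$, the derivative is positive at and beyond any point where $\Psi>0$. Together with Lemma 3, this gives

$$-\frac\pi2<\Psi(\omega)\le\Psi(\infty)=J\pi+(\nu-1)\frac\pi2\le J\pi+\frac\pi2 .$$

Moreover, $\Psi(\omega)>\Psi(\infty)-m/\omega$, so $\Psi(2m)>J\pi-\pi/2$. Hence $\Psi$ crosses each level $j\pi-\pi/2$, $1\le j\le J$, exactly once. Each crossing lies in $(0,2m)$ and has positive derivative.

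For $\Omega\ge2m$, put $\tilde\Psi(\omega)=\Psi(\omega)-\nu\arctan(\omega/\Omega)$. For $\omega\ge2m$, the inequality $\arctan y\ge y/2$ on $[0,1]$ gives

$$\tilde\Psi(\omega)>J\pi-\frac\pi2-\frac m\omega+\nu\arctan\frac\Omega\omega\ge J\pi-\frac\pi2 .$$

On $[0,2m]$, the function $\tilde\Psi$ converges to $\Psi$ in $C^1$ as $\Omega\to\infty$. For large $\Omega$, it therefore stays above $-\pi/2$ and crosses each of the $J$ levels exactly once, at points $\omega_1<\dots<\omega_J$. With $\omega_0=0$ and $\omega_{J+1}=\infty$, we obtain

$$|\tilde\Psi(\omega)-j\pi|\le\frac\pi2\qquad\text{for }\omega_j\le\omega<\omega_{j+1},\quad 0\le j\le J.$$

Now take

$$Q(s)=(s+\Omega)^\nu\prod_{j=1}^J(s^2+\omega_j^2).$$

Then $Q(-1)\ne0$, and $Z$ has no poles in $\operatorname{Re}s>0$. For $\omega_j<\omega<\omega_{j+1}$, the argument of $Z(\mathrm i\omega)$ is $\tilde\Psi(\omega)-j\pi$, so $\operatorname{Re}Z(\mathrm i\omega)\ge0$.

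For $j\ge1$, the argument of $Z(\mathrm i\omega)$ tends to $\pi/2$ as $\omega\uparrow\omega_j$. The residue $\lim_{\omega\uparrow\omega_j}\mathrm i(\omega-\omega_j)Z(\mathrm i\omega)$ of the simple pole $\mathrm i\omega_j$ is therefore positive. Negative frequencies follow by conjugation, so $Z$ is positive real. $\blacksquare$
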